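\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Generative Networks with Smooth Activations and Arbitrary Weights Are Learnable in Total Variation from Polynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the output distribution of a deep generative network can be learned in total variation from a number of samples polynomial in the size of the network. The weights are unrestricted, the network need not be injective, and its output need not have a density. For a fully connected network with $W$ weights, $U$ neurons, latent dimension $k$, hidden widths at least $k$, and activations such as sigmoid, tanh, softplus, or GELU, accuracy $\varepsilon$ is reached with $\calO\big((W^2U^2+Wk\log(1/\varepsilon))/\varepsilon^2\big)$ samples. The term $W^2U^2$ is the Karpinski--Macintyre bound for supervised classification with the same architecture. The estimator is proper and tolerates misspecification. Polynomial bounds also hold for attention, normalization layers, and finite-step diffusion samplers. More generally, every generator definable in an o-minimal structure is learnable at the rate $\calO(\sqrt{\log n/n})$ from $n$ samples, whereas one fixed generator with floor gates is not learnable from any number of samples.
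\end{abstract}

\section{Introduction}

A deep generative model describes a distribution by passing simple noise through a neural network. The most basic statistical question about such a model is how many samples determine its output distribution. For supervised learning with sigmoid networks, the corresponding question was answered in two stages. \citet{MS93} proved that finitely many samples suffice regardless of the weights, and \citet{KM97} proved that polynomially many suffice, by bounding the VC dimension by $\calO(W^2U^2)$ for $W$ weights and $U$ neurons.

For generative models, the published guarantees in total variation that we know require extra structure, such as a single layer \citep{WDS19}, invertible layers \citep{Liang21}, or bounded weights and additive noise \citep{Chae23}. This leaves the following question: \emph{Can the distributions generated by a network with standard activations and arbitrary weights be learned in total variation from polynomially many samples?} For deep sigmoid networks, we are not aware of an earlier proof that any finite number of samples suffices.

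We answer the question affirmatively in a model that covers the usual architectures. A \emph{circuit} is a finite acyclic computation whose nodes are inputs, real constants, binary sums, binary products, and the unary gates
\[
1,\ \ 1/t,\ \ \sqrt t,\ \ \log t\ \text{ on }(0,\infty),\qquad
e^t,\ \ \Phi(t)\ \text{ on }\R,\qquad
\Phi^{-1}(t)\ \text{ on }(0,1).
\]
Here $\Phi$ is the standard normal distribution function. Each unary gate returns $0$ outside its interval, so the first one is the step function. The gates $\log,\exp,\Phi,\Phi^{-1}$ are called \emph{transcendental}.

A \emph{generator} is a map $G:\R^W\times[0,1)^k\to\R^d$, where $W,k,d\ge1$. We write $P_\theta$ for the law of $G(\theta,Z)$ with $Z$ uniform on $[0,1)^k$. Gaussian noise is obtained by applying $\Phi^{-1}$ to each coordinate of $Z$. The error is measured by $\TV(P,Q)=\sup_E|P(E)-Q(E)|$, where $E$ ranges over Borel sets.

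\begin{theorem}\label{thm:main}
Let $G$ be computed by a circuit with at most $S$ nodes and $U$ transcendental gates, where $S\ge k(k+d)$, and set
\[
D=W(W+k)U^2+Wk^2S .
\]
For each $n\ge2$ there is an estimator $\widehat\theta$ with the following property. Given $n$ independent samples from any distribution $P$ on $\R^d$, with probability at least $1-\beta$,
\[
\TV(P_{\widehat\theta},P)\le 3\inf_{\theta\in\R^W}\TV(P_\theta,P)
+C\sqrt{\frac{D+Wk\log n+\log(1/\beta)}{n}},
\]
where $\beta\in(0,1)$ is arbitrary and $C$ is an absolute constant.
\end{theorem}

Consider a fully connected network with $W$ weights and $U$ hidden neurons, whose hidden layers have width at least $k$. Then $k\le U\le W$ and $k(k+d)\le W$. With any of the activations below, the network is a circuit with $\calO(W)$ nodes and $\calO(U)$ transcendental gates. Hence $D=\calO(W^2U^2)$, which gives the next corollary.

\begin{corollary}\label{cor:net}
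Let such a network have Gaussian or uniform latent noise and any combination of sigmoid, tanh, softplus, GELU, SiLU, ELU, ReLU, and leaky ReLU activations. Its output distribution can be learned within total variation $\varepsilon$, with probability at least $1-\beta$, from
\[
\calO\Big(\frac{W^2U^2+Wk\log(1/\varepsilon)+\log(1/\beta)}{\varepsilon^2}\Big)
\]
samples, uniformly over all real weights.
\end{corollary}

The particular list of gates matters only for the polynomial bound. Learnability holds for every generator that is definable in an o-minimal structure, a notion recalled in Section~\ref{sec:notation}.

\begin{theorem}\label{thm:omin}
Let $G$ be definable in an o-minimal expansion of the real field. Then the conclusion of Theorem~\ref{thm:main} holds with $D+Wk\log n$ replaced by $C_G\log n$, where $C_G$ depends only on $G$.
\end{theorem}

Our last result shows that the sample complexity must depend on the circuit size as well as on $W$, and that some restriction on the gates is needed.

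\begin{theorem}\label{thm:lower}
Let $\mathcal R_n(G)=\inf_{\widehat P}\sup_\theta\E\,\TV(\widehat P,P_\theta)$, where $\widehat P$ is any estimator based on $n$ samples from $P_\theta$. There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For $W\ge2$ and $S\ge CW$, some circuit with $W$ parameters, at most $S$ nodes, $U=0$, and $k=d=3$ has $\mathcal R_n(G)\ge c\min\{1,\sqrt{WS/n}\}$ for all $n$.
\item[(ii)] If the gate $\lfloor t\rfloor$ is also allowed, one fixed circuit with two parameters has $\mathcal R_n(G)\ge1/2$ for all $n$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:main} is sharp in the worst case, apart from the term $W\log n$, when $U=0$ and $k\ge3$ is fixed. We do not claim that the polynomial $D$ is optimal in general.

Section~\ref{sec:discussion} describes the scope of these results and the earlier work. Section~\ref{sec:main} derives Theorems~\ref{thm:main} and~\ref{thm:omin} from three propositions, which are proved in Sections~\ref{sec:slice} and~\ref{sec:count}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:conclusion} concludes.

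\section{Discussion}\label{sec:discussion}

\subsection{Scope of the results}

A parameter may be used at many nodes of a circuit, so weight sharing is allowed. Softmax attention and layer normalization use only products, exponentials, reciprocals, and square roots. A variational autoencoder is covered by regarding its observation noise as further latent coordinates, and its noise variance may be learned and may vanish. A diffusion sampler with $R$ noisy steps in $\R^d$ is a circuit with $k=(R+1)d$. A uniform quantizer with $2^b$ levels costs $\calO(b)$ nodes by binary search, so Theorem~\ref{thm:lower}(ii) depends on the range of the floor function being unbounded.

The results concern sample size, and our estimator is not computationally efficient. Already for one hidden ReLU layer, \citet{CLL22} rule out polynomial-time learning by statistical queries.

\subsection{Where the difficulty lies}

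Covering arguments fail because the model need not have a finite cover in total variation. For example, the laws of $(Z,\theta Z)$, $\theta\in[0,1]$, are pairwise singular.

The usual alternative is to bound the VC dimension of the sets on which one density exceeds another \citep{Yat85,DL01}. For a generator, a density at $y$ is an integral over the fiber $\{z:G(\theta,z)=y\}$. Integration does not preserve definability in general, so the known VC bounds do not apply. A finite fiber causes trouble too, since it can have exponentially many points. The density is then a sum of exponentially many transcendental terms, and the resulting VC bound is exponential.

We therefore approximate these sets. Each fiber integral is replaced by a long finite sum, with an error that does not depend on the weights. Two such sums are then compared using only comparisons between \emph{pairs} of terms. The VC dimension depends only logarithmically on the number of these comparisons.

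\subsection{Related work}

\textbf{Learning generative networks.} \citet{WDS19} pointed out the lack of sample complexity bounds for deep generative models. They learn one ReLU layer, with a square nonsingular weight matrix and nonnegative bias, from $\widetilde{\calO}(\kappa^2d^2/\varepsilon^2)$ samples, where $\kappa$ is a condition number. \citet{Jalal23} treat one-layer conditional models, and deeper ones when the hidden activations are observed. \citet{Liang21} obtains total variation rates for invertible leaky ReLU generators. \citet{BMR19} construct discriminator classes adapted to invertible or injective generators. Theorem~\ref{thm:sets} below provides such a class for total variation without either assumption. The guarantees of \citet{SBD21} and \citet{Chae23} for singular distributions use weaker metrics, such as the Wasserstein distance. For Gaussian mixtures, \citet{Ash20} obtain nearly optimal bounds for unrestricted parameters by sample compression. The difficulty of bounding the relevant VC dimension for sums of densities is discussed by \citet{AM18}. On their own models, these specialized results can be much sharper than ours.

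\textbf{Techniques.} Our estimator is the minimum distance estimator of \citet{Yat85}. The use of the component bounds of \citet{Kho91} for VC dimension is due to \citet{KM97}. Proposition~\ref{prop:count} extends their kind of estimate to comparisons between suprema. Its proof uses the classical device of counting cells by their lowest points, and it is related to the fiber product bounds of \citet{GVZ04}. Volumes of definable sets can be approximated with small \emph{additive} error by definable predicates \citep{Koi95}, but a likelihood ratio compares arbitrarily small volumes. \citet{DLS19} study density estimation under an assumption of stability under shifts. We prove a stability property of this kind for suitable latent coordinates. The lower bounds use bit extraction \citep{BMM98}, in part (ii) through the floor formula used by \citet{SYZ21}.

\section{Learning in total variation}\label{sec:main}

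\subsection{Notations}\label{sec:notation}

\begin{itemize}
\item $C$ denotes an absolute constant that may change between occurrences. We write $[k]=\{1,\dots,k\}$, $J^c=[k]\setminus J$, and $z_J=(z_j)_{j\in J}$.

\item $\|\nu\|=\sup_{|\psi|\le1}\int\psi\,d\nu$ is the norm of a finite signed measure. $\calH^r$ is $r$-dimensional Hausdorff measure. In dimension zero, Hausdorff and Lebesgue measure mean counting measure.

\item An expansion of the real field is \emph{o-minimal} if every first-order definable subset of $\R$ is a finite union of points and intervals. All circuits are definable in one such structure \citep{Wil99}. We use the following standard facts \citep{vdD98}. Definable sets are Borel and have finitely many connected components, each connected by piecewise $C^1$ paths. Definable maps are $C^1$ on an open set of full measure, and univariate ones are piecewise monotone. The numbers of components and of monotone pieces are uniformly bounded in a definable family. Any $N$ members of a fixed definable family of sets produce at most polynomially many membership patterns.

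\item A map $F:[0,1)^k\to\R^d$ is \emph{piecewise smooth} if it comes with a finite definable partition of the cube into \emph{branches} $Z_\sigma$, and with definable $C^1$ maps $F_\sigma$ on open sets containing $Z_\sigma$, such that $F=F_\sigma$ on $Z_\sigma$. For $z\in Z_\sigma$, let $F'(z)$ be the Jacobian matrix of $F_\sigma$ at $z$, with columns $F'_j(z)$.

For a circuit, a branch records which unary gates have their argument inside their interval, and $F_\sigma$ is obtained by replacing the other unary gates by zero. For a general definable map, we reset $F$ to zero outside its open $C^1$ locus and use two branches. This does not change the law of $F(Z)$.

\item Apply Gram--Schmidt with column pivoting \citep{BG65} to $F'(z)$. That is, repeatedly select the column whose component orthogonal to the selected columns is longest, breaking ties by index, until all these components vanish. Let $J(z)$ be the set of selected indices. With $J=J(z)$, define $\rho(z)$ and $c_{ij}(z)$ by
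\[
\rho(z)=\sqrt{\det\big(F'_J(z)^\top F'_J(z)\big)}>0,\qquad
F'_j(z)=\sum_{i\in J}c_{ij}(z)F'_i(z)\quad(j\notin J).
\]
The empty determinant is $1$, and all other $c_{ij}$ are zero. Pivoting makes every Gram--Schmidt coefficient at most $1$ in absolute value. Back substitution in the resulting unit triangular system gives
\begin{equation}\label{eq:pivot}
|c_{ij}(z)|\le2^k .
\end{equation}

\item Write $z'\sim z$ if $J(z')=J(z)=J$, $z'_{J^c}=z_{J^c}$, and $F(z')=F(z)$. For $z\in Z_\sigma$ and $J=J(z)$,
\begin{equation}\label{eq:inj}
x\mapsto(F_\sigma(x),x_{J^c})\quad\text{is injective near }z,
\end{equation}
since its derivative at $z$ is injective. Thus an equivalence class meets each branch in a discrete definable set, and is finite. Let $\ell(z)$ be the number of $z'\sim z$ that precede $z$ lexicographically. Distinct equivalent points have distinct values of $\ell$.

\item $F$ is \emph{$B$-regular} if every axis-parallel unit segment in the cube consists of at most $B$ open intervals and their endpoints, such that on each interval the branch, $J$, and $\ell$ are constant, and all $c_{ij}$ and all coordinates of $F$ are monotone.
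\end{itemize}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:omin}}

Both theorems follow from the existence of a small class of nearly optimal tests.

\begin{theorem}\label{thm:sets}
Let $G$ be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:omin}, and let $\varepsilon\in(0,1)$. There are a random vector $s$ and a definable family of sets $E^s_{\theta,\theta'}\subseteq\R^d$ such that
\begin{equation}\label{eq:sep}
\E_s\big[(P_\theta-P_{\theta'})(E^s_{\theta,\theta'})\big]\ge\TV(P_\theta,P_{\theta'})-\varepsilon
\quad\text{for all }\theta,\theta'.
\end{equation}
For each fixed $s$, the class $\{E^s_{\theta,\theta'}:\theta,\theta'\in\R^W\}$ has VC dimension at most $V$, where $V=C(D+Wk\log(1/\varepsilon))$ in the first case and $V=C_G\log(2/\varepsilon)$ in the second.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:omin}]
Take $\varepsilon=n^{-1/2}$ and define the pseudometric
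\[
\Delta(Q,Q')=\sup_{\theta,\theta'}\big|\E_s(Q-Q')(E^s_{\theta,\theta'})\big|\le\TV(Q,Q').
\]
Let $\mathbb P_n$ be the empirical measure, and let $\widehat\theta$ minimize $\Delta(P_\theta,\mathbb P_n)$ within $\varepsilon$. For every $\theta$, \eqref{eq:sep} gives
\[
\TV(P_{\widehat\theta},P_\theta)\le\Delta(P_{\widehat\theta},P_\theta)+\varepsilon
\le2\Delta(P_\theta,\mathbb P_n)+2\varepsilon .
\]
Consequently,
\[
\TV(P_{\widehat\theta},P)\le3\TV(P_\theta,P)+2\Delta(P,\mathbb P_n)+2\varepsilon .
\]
Move $\E_s$ outside the supremum and apply the VC inequality for each $s$ \citep[Chapters 3 and 4]{DL01}. This yields $\E\,\Delta(P,\mathbb P_n)\le C\sqrt{V/n}$. Changing one sample changes $\Delta(P,\mathbb P_n)$ by at most $1/n$. By the bounded differences inequality, it exceeds its mean by more than $\sqrt{\log(1/\beta)/(2n)}$ with probability at most $\beta$. Outside this event the claimed bound holds for every choice of the approximate minimizer.
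\end{proof}

The proof of Theorem~\ref{thm:sets} has four steps.
\begin{enumerate}
\item Approximate each $P_\theta$ by a finite sum of measures indexed by the cells of a fine latent grid.
\item Compare two such sums after rounding each term relative to the largest one.
\item Show that this comparison is a nearly optimal test.
\item Bound the VC dimension by counting comparisons between pairs of terms.
\end{enumerate}

We first describe the approximation. Let $F$ be piecewise smooth, let $1/\delta$ be a positive integer, and divide $[0,1)^k$ into half-open cubes $K$ of side $\delta$. A \emph{piece} is a pair $a=(K,J)$ with $J\subseteq[k]$, and its dimension is $r(a)=|J|$. For $s\in[0,\delta)^k$, set
\begin{align}
X^s_a&=\{z\in K:\ J(z)=J,\ z_j\in s_j+\delta\Z\text{ for all }j\notin J\},\nonumber\\
g^s_a(y)&=\max\big\{\delta^{k-r(a)}/\rho(z):\ z\in X^s_a,\ F(z)=y\big\},\label{eq:g}\\
Q^s(dy)&=\sum_a g^s_a(y)\,\calH^{r(a)}(dy).\nonumber
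\end{align}
Inside $K$, the condition on $z_j$ fixes its value. The points in \eqref{eq:g} therefore belong to one equivalence class and are finite in number. An empty maximum is zero.

\begin{proposition}\label{prop:slice}
If $F$ is $B$-regular, $P$ is the law of $F(Z)$, and $s$ is uniform on $[0,\delta)^k$, then
\[
\E_s\|P-Q^s\|\le5k^24^kB\delta\qquad\text{and}\qquad\E_s\|Q^s\|\le1 .
\]
\end{proposition}

\begin{proposition}\label{prop:regular}
Let $G$ be as in Theorem~\ref{thm:main}. One circuit with $CkS$ nodes and $CU$ transcendental gates computes the indicator vector of $J$, $\rho$, and all $c_{ij}$ from $(\theta,z)$. Moreover, $G(\theta,\cdot)$ is $2^{C(kS+U^2)}$-regular for every $\theta$.
\end{proposition}

\begin{proposition}\label{prop:count}
Let $A_1,A_1',\dots,A_N,A_N':\R^w\to\R$ be finite-valued functions, each of the form $\theta\mapsto\sup_x h(\theta,x)$ for a circuit $h$ with at most $m$ nodes and $q$ transcendental gates. As $\theta$ ranges over $\R^w$, the vector $\big(\one[A_i(\theta)>A_i'(\theta)]\big)_{i\le N}$ takes at most
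\[
(2N+2)^{w+1}\,2^{C(wm+w^2q^2)}
\]
values.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:sets}]\leavevmode
\step{1}{Approximate the distributions.}
There is one $B$ for which every $G(\theta,\cdot)$ is $B$-regular. For circuits this is Proposition~\ref{prop:regular}. In the definable case, the equivalence classes have uniformly bounded size, so $\ell$ is definable jointly in $(\theta,z)$. So are the branches, $J$, and $c_{ij}$, and uniform piecewise monotonicity supplies $B$.

Choose
\[
1/\delta=\lceil40k^24^kB/\varepsilon\rceil,\qquad M=(2/\delta)^k,\qquad T=\lceil4M/\varepsilon\rceil .
\]
There are $M$ pieces. Write $g^s_{\theta,a}$ and $Q^s_\theta$ for the objects associated with $G(\theta,\cdot)$. Proposition~\ref{prop:slice} gives $\E_s\|P_\theta-Q^s_\theta\|\le\varepsilon/8$ for all $\theta$.

\step{2}{Define the test.}
Fix $s,\theta,\theta'$, and abbreviate $g_a=g^s_{\theta,a}$ and $g'_a=g^s_{\theta',a}$. Let $Y_r$ be the set where $g_a+g'_a>0$ for some piece of dimension $r$, and let $Y=\bigcup_rY_r$. For $y\in Y$, put
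\[
r(y)=\min\{r:y\in Y_r\},\qquad
g^*(y)=\max_{a:\,r(a)=r(y)}\max\{g_a(y),g_a'(y)\}>0 .
\]
Define $E=E^s_{\theta,\theta'}$ as the set of $y\in Y$ for which
\begin{equation}\label{eq:test}
\sum_{a:\,r(a)=r(y)}\Big(\Big\lfloor\frac{Tg_a(y)}{g^*(y)}\Big\rfloor-\Big\lfloor\frac{Tg'_a(y)}{g^*(y)}\Big\rfloor\Big)>0 .
\end{equation}
The floors take values in $\{0,\dots,T\}$, so this family is definable.

\step{3}{Bound the loss of the test.}
The set $Y_r$ lies in finitely many $C^1$ images of open subsets of $\R^r$. It is therefore null for every Hausdorff measure of larger dimension. Let $\lambda$ be the measure on $Y$ that equals $\calH^r$ on $\{y:r(y)=r\}$. Then $Q^s_\theta$ and $Q^s_{\theta'}$ have $\lambda$-densities
\[
f(y)=\sum_{a:\,r(a)=r(y)}g_a(y),\qquad f'(y)=\sum_{a:\,r(a)=r(y)}g'_a(y).
\]
The left side of \eqref{eq:test}, multiplied by $g^*/T$, differs from $f-f'$ by at most $Mg^*/T\le\varepsilon(f+f')/4$. Hence, pointwise on $Y$,
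\[
(f-f')\one_E\ge(f-f')_+-\varepsilon(f+f')/4 .
\]
Let $e=\|P_\theta-Q^s_\theta\|+\|P_{\theta'}-Q^s_{\theta'}\|$. Since $\int(f-f')_+\,d\lambda\ge\TV(P_\theta,P_{\theta'})-e$, we obtain
\[
(P_\theta-P_{\theta'})(E)\ge\TV(P_\theta,P_{\theta'})-2e-\tfrac{\varepsilon}{4}\big(\|Q^s_\theta\|+\|Q^s_{\theta'}\|\big).
\]
Averaging over $s$ proves \eqref{eq:sep}.

\step{4}{Bound the VC dimension.}
Fix $s$ and $y$. Whether $y\in E^s_{\theta,\theta'}$ is determined by the comparisons
\[
g>0\qquad\text{and}\qquad j\widetilde g>Tg\quad(j=1,\dots,T),
\]
where $g,\widetilde g$ range over the $2M$ numbers $g_a(y),g'_a(y)$. Indeed, the first kind determines $r(y)$, the case $j=T$ identifies a largest term, and the comparisons with that term determine the floors. There are at most $6M^2T$ comparisons.

Suppose $G$ is a circuit. Then $g^s_{\theta,a}(y)$ is the supremum over $z\in\R^k$ of
\[
\delta^{k-r(a)}\rho(z)^{-1}\,\one[z\in X^s_a]\,\one[G(\theta,z)=y].
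\]
By Proposition~\ref{prop:regular}, this expression is a circuit with $CkS$ nodes and $CU$ transcendental gates. The data $y,s,\delta,K$ enter only as constants. If $v$ points are shattered, Proposition~\ref{prop:count} with $w=2W$ gives
\[
2^v\le(12vM^2T+2)^{2W+1}\,2^{C(WkS+W^2U^2)}.
\]
As $\log W\le S$, it follows that $v\le C(W\log(MT)+WkS+W^2U^2)$. Finally, $\log(MT)\le Ck(kS+U^2+\log(1/\varepsilon))$, which proves the stated bound.

In the definable case, the comparisons cut out members of one definable family of subsets of $\R^{2W}$, indexed by $y,s,\delta,j/T$, and the corners and index sets of two pieces. Thus $2^v\le C_G(vM^2T)^{C_G}$, and $v\le C_G\log(2/\varepsilon)$ after enlarging $C_G$.
\end{proof}

\section{Proof of Proposition \ref{prop:slice}}\label{sec:slice}

For $J\subseteq[k]$, write $z=(x,u)$ with $x=z_J$ and $u=z_{J^c}$. Define
\[
P_{J,u}(E)=\mathrm{Leb}\{x:\ (x,u)\in[0,1)^k,\ J(x,u)=J,\ F(x,u)\in E\}.
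\]
Then $P=\sum_J\int P_{J,u}\,du$. The next lemma says that $P_{J,u}$ varies slowly with $u$ on average. No bound on the derivatives of $F$ is needed, because we integrate by parts along a bounded vector field tangent to its fibers.

\begin{lemma}\label{lem:shift}
If $F$ is $B$-regular, then for every $J$ and $h\in\R^{J^c}$,
\[
\int\|P_{J,u}-P_{J,u+h}\|\,du\le4k2^kB\,\|h\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\nu(dy,du)=P_{J,u}(dy)\,du$. Fix $j\notin J$ and a compactly supported $C^1$ function $\psi(y,u)$ with $|\psi|\le1$. On the cube define
\[
v(z)=\one[J(z)=J]\Big(e_j-\sum_{i\in J}c_{ij}(z)e_i\Big),\qquad
\Psi(z)=\psi(F(z),z_{J^c}),
\]
and differentiate $\Psi$ branch by branch. We have $F'(z)v(z)=0$, and $v_{J^c}(z)=e_j$ whenever $J(z)=J$. The chain rule gives
\begin{equation}\label{eq:parts}
\int\partial_{u_j}\psi\,d\nu=\int_{[0,1)^k}\sum_{i=1}^kv_i(z)\,\partial_i\Psi(z)\,dz .
\end{equation}

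Each summand is absolutely integrable. To see this, let $\psi$ vanish when $\|y\|_\infty>R$. For a constant $L$ depending on $\psi$,
\[
|\partial_i\Psi|\le L\Big(1+\sum_{l=1}^d|\partial_iF_l|\,\one[|F_l|\le R]\Big).
\]
On a segment in direction $e_i$, each $F_l$ has at most $B$ monotone $C^1$ parts. The integral of the right side over the segment is thus at most $L(1+2dRB)$. Also $|v_i|\le2^k$ by \eqref{eq:pivot}.

We may therefore integrate the $i$th summand first in direction $e_i$. On each of the at most $B$ intervals of a segment, $\Psi$ is $C^1$ and $v_i$ is monotone. For a compact subinterval $[t_0,t_1]$, the second mean value theorem gives a point $t$ such that
\[
\int_{t_0}^{t_1}v_i\,\partial_i\Psi
=v_i(t_0)\big(\Psi(t)-\Psi(t_0)\big)+v_i(t_1)\big(\Psi(t_1)-\Psi(t)\big).
\]
This is at most $4\cdot2^k$ in absolute value, and the bound passes to the whole interval. Hence \eqref{eq:parts} is at most $4k2^kB$ in absolute value.

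Apply this estimate to the translates of $\psi$ and integrate over the translation. For every real $t$,
\[
\Big|\int\big(\psi(y,u+te_j)-\psi(y,u)\big)\,d\nu\Big|\le4k2^kB\,|t| .
\]
The supremum over $\psi$ is the norm of the difference between $\nu$ and its translate, which equals $\int\|P_{J,u}-P_{J,u+te_j}\|\,du$. Shifting one coordinate at a time proves the lemma.
\end{proof}

The second lemma will let us keep only one preimage in each piece.

\begin{lemma}\label{lem:sheet}
Let $F$ be $B$-regular. For each grid cube $K$, let $\ell_K$ be a most likely value of $\ell$ under the uniform distribution on $K$. Then the set $\mathcal N=\bigcup_K\{z\in K:\ell(z)\ne\ell_K\}$ has measure at most $kB\delta$.
\end{lemma}

\begin{proof}
Choose a uniform grid cube and two independent uniform points $Z,Z'$ in it. A probability vector satisfies $\sum_ip_i^2\le\max_ip_i$, so $\mathrm{Leb}(\mathcal N)\le\Pr[\ell(Z)\ne\ell(Z')]$. Change $Z$ into $Z'$ one coordinate at a time. Given the other coordinates, the old and new values of the current coordinate lie in a common, uniformly chosen grid interval. The function $\ell$ is nonconstant on at most $B$ of these $1/\delta$ intervals. Each change therefore alters $\ell$ with probability at most $B\delta$.
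\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slice}]
For $s\in\R^k$, define
\[
P^s_J=\delta^{k-|J|}\sum_{u\in s_{J^c}+\delta\Z^{J^c}}P_{J,u},\qquad P^s=\sum_JP^s_J .
\]
These measures are $\delta$-periodic in each coordinate of $s$, and $\E_sP^s=P$. Let $h$ be an independent copy of $s$. By convexity and Lemma~\ref{lem:shift},
\begin{equation}\label{eq:riemann}
\begin{split}
\E_s\|P^s-P\|&\le\sum_J\E_{s,h}\|P^s_J-P^{s+h}_J\|\\
&\le\sum_J\E_h\int\|P_{J,u}-P_{J,u+h_{J^c}}\|\,du\le4k^24^kB\delta .
\end{split}
\end{equation}

The area formula \citep[Section 3.2]{Fed69}, applied to each branch on each slice, gives
\[
P^s(dy)=\sum_a\Big(\sum_{z\in X^s_a,\ F(z)=y}\frac{\delta^{k-r(a)}}{\rho(z)}\Big)\calH^{r(a)}(dy).
\]
The measure $Q^s$ replaces each inner sum by its largest term. Hence $Q^s\le P^s$ and $\E_s\|Q^s\|\le1$.

The points in an inner sum are equivalent and lie in one cube $K$, so at most one of them has $\ell=\ell_K$. The sum minus its largest term is therefore at most the contribution of the points in $\mathcal N$. Using the area formula again, then Fubini's theorem and Lemma~\ref{lem:sheet}, we get
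\[
\E_s\|P^s-Q^s\|\le\E_s\sum_a\delta^{k-r(a)}\calH^{r(a)}(X^s_a\cap\mathcal N)
=\mathrm{Leb}(\mathcal N)\le kB\delta .
\]
Adding \eqref{eq:riemann} completes the proof.
\end{proof}

\section{Proofs of Propositions \ref{prop:regular} and \ref{prop:count}}\label{sec:count}

An \emph{$(m,q)$-system} is a finite system of equations in $x\in\R^m$ that are polynomial, of degree bounded by an absolute constant, in $x$ and in $e^{x_i},\Phi'(x_i),\Phi(x_i)$ for a common set of at most $q$ indices $i$. These functions form a Pfaffian chain on $\R^m$ of order $r\le3q$ and degree $2$. Khovanskii's theorem (\citealp{Kho91}; see \citealp[Corollary 3.3]{GV04}) bounds the number of connected components of the solution set by
\begin{equation}\label{eq:kho}
2^{r(r-1)/2+1}C^m(Cm)^r\le2^{C'(m+q^2)},
\end{equation}
with absolute constants $C,C'$. The bound does not depend on the coefficients or on the number of equations.

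\begin{lemma}\label{lem:graph}
The graph of a circuit with $m$ nodes and $q$ transcendental gates is a coordinate projection of the solution set of a $(Cm,q)$-system. In particular, its zero set has at most $2^{C(m+q^2)}$ connected components.
\end{lemma}

\begin{proof}
Use one variable for each node. Constants, sums, products, $\exp$, and $\Phi$ each give one equation. For a gate on $(0,\infty)$ with argument $t$ and value $o$, introduce variables $a,a',b$ and impose
\[
b(1-b)=0,\quad b(ta^2-1)=0,\quad(1-b)(t+a^2)=0,\quad(1-b)o=0,\quad bR=0 .
\]
The first three equations are solvable exactly when $b=\one[t>0]$. For the step, reciprocal, square root, and logarithm, take respectively
\[
R=o-1,\qquad ot-1,\qquad(o-a'^2)^2+(o^2-t)^2,\qquad t-e^o .
\]
For $\Phi^{-1}$, replace $t$ by $t(1-t)$ in the second and third equations and take $R=t-\Phi(o)$. The last assertion follows from \eqref{eq:kho}, since projection does not increase the number of components.
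\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Forward differentiation computes $F'$ with $CkS$ nodes. The derivative of each unary gate is computed once and shared by the $k$ directions, so $CU$ transcendental gates suffice. Pivoted Gram--Schmidt and back substitution take $Ck^2(d+k)\le CkS$ further nodes, with step gates making the selections. This proves the first assertion.

Fix $\theta$ and an axis-parallel segment $z(t)$, $0\le t<1$. Extend the circuit to compute the branchwise $t$-derivatives of all coordinates of $F$ and all $c_{ij}$, and feed each derivative into a step gate. Its size grows by a constant factor. On an open interval contained in one branch of the extended circuit, the original branch and $J$ are constant, and the functions just listed are monotone. There are at most $2^{CkS}$ branches. Each is the zero set of a circuit with $CkS$ nodes and $CU$ transcendental gates. By Lemma~\ref{lem:graph}, $2^{C(kS+U^2)}$ intervals suffice.

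It remains to treat $\ell$. For $J\subseteq[k]$ and a branch $\sigma$ of $F$, let
\[
\Gamma_{J,\sigma}=\{(t,z'):\ z'\in Z_\sigma,\ J(z')=J,\ z'\sim z(t),\ z'<_{\mathrm{lex}}z(t)\}.
\]
There are at most $2^{k+S}$ such sets. They are disjoint, and each is the zero set of a circuit of the size just considered. Together they have at most $2^{C(kS+U^2)}$ components.

By \eqref{eq:inj}, the projection $(t,z')\mapsto t$ is locally injective on $\Gamma_{J,\sigma}$. Two distinct points of one component are joined by an injective continuous path in that component. Along this path, $t$ is a continuous and locally injective real function, so it is strictly monotone. Each component therefore projects bijectively onto an interval or a point. The function $\ell(z(t))$ is the sum of the indicators of these images, and cutting at their endpoints makes it piecewise constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]\leavevmode
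\step{1}{Replace the suprema by maxima of smooth functions.}
Choose a finite set $\Theta_0$ on which every attainable comparison vector occurs. Choose $\kappa>0$ so that, on $\Theta_0$, every difference $A_i-A'_i$ is either at most $0$ or at least $6\kappa$.

By Lemma~\ref{lem:graph}, each of the $2N$ functions has the form $A(\theta)=\sup\{x_1:p(\theta,x)=0\}$. Here $x$ has at most $Cm$ coordinates, $p$ is the sum of the squares of the equations, and the constraint set is nonempty. For $\eta,L>0$, put
\[
H(\theta,x)=x_1-\eta|x|^2-Lp(\theta,x).
\]
The maximizers in $x$ exist and are bounded locally uniformly in $\theta$, so $\max_xH$ is continuous. For fixed $\theta$ and $\eta$, as $L\to\infty$ the maximizers stay bounded and their limit points satisfy $p=0$. Hence
\[
\lim_{\eta\to0}\lim_{L\to\infty}\max_xH(\theta,x)=A(\theta).
\]
Choose these constants so that the error on $\Theta_0$ is at most $\kappa/2$, and subtract $3\kappa$ from the function belonging to $A_i$. We obtain $H_i,H'_i$ such that
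\[
\Delta_i(\theta)=\max_xH_i(\theta,x)-\max_{x'}H'_i(\theta,x')
\]
satisfies, on $\Theta_0$, $\Delta_i\ge2\kappa$ when $A_i>A_i'$ and $\Delta_i\le-2\kappa$ otherwise.

Also set $H_0=R-|\theta|^2-|x|^2$ and $H'_0=-|x'|^2$, with $R$ so large that $\Delta_0=R-|\theta|^2\ge2\kappa$ on $\Theta_0$. Encode each attainable comparison vector by $e\in\{\pm1\}^N$ and let $e_0=1$. For $\tau\in(\kappa,2\kappa)$, the sets
\[
\mathcal K_e=\{\theta:\ e_i\Delta_i(\theta)\ge\tau\text{ for }i=0,\dots,N\}
\]
are nonempty, compact, and pairwise disjoint.

\step{2}{Describe a lowest point of each set.}
Each $e_i\Delta_i$ has the form $\max_xH^+-\max_{x'}H^-$. Let $\mathcal F$ consist of the at most $2N+1$ functions
\[
f(\theta,\xi)=H^+(\theta,x)-H^-(\theta,x'),\qquad\xi=(x,x'),
\]
that arise in this way. Let $\zeta\in\R^w$, and let $\theta$ minimize $\langle\zeta,\cdot\rangle$ over $\mathcal K_e$. We claim that there are $b\le w+1$, functions $f_1,\dots,f_b\in\mathcal F$, points $\xi_1,\dots,\xi_b$, and nonnegative $\lambda_0,\dots,\lambda_b$ of sum $1$ such that
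\begin{equation}\label{eq:john}
f_j(\theta,\xi_j)=\tau,\quad\nabla_\xi f_j(\theta,\xi_j)=0\quad(j\le b),\qquad
\lambda_0\zeta=\sum_{j=1}^b\lambda_j\nabla_\theta f_j(\theta,\xi_j).
\end{equation}
This is a Fritz John condition. For each constraint that holds with equality at $\theta$, fix a maximizer $x$ of $H^+(\theta,\cdot)$ and let $x'$ range over the maximizers of $H^-(\theta,\cdot)$. The resulting points $\xi$ satisfy the first two equations in \eqref{eq:john}, and their gradients $\nabla_\theta f$ form a compact set $\mathcal G$.

Suppose $0\notin\operatorname{conv}(\mathcal G\cup\{-\zeta\})$. Then some direction $v$ has positive inner product with all of $\mathcal G$ and satisfies $\langle\zeta,v\rangle<0$. By the theorem of \citet{Dan67}, the directional derivative of $\max_{x'}H^-$ is the largest directional derivative of $H^-$ over its maximizers. Thus $H^+(\cdot,x)-\max_{x'}H^-(\cdot,x')$ has positive derivative in direction $v$. This function is a lower bound for the constraint function and equals it at $\theta$. The other constraints are strict, so $\theta+tv\in\mathcal K_e$ for small $t>0$, contradicting minimality. Carath\'eodory's theorem now proves the claim.

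\step{3}{Count the lowest values.}
Fix $f_1,\dots,f_b$ and $\zeta$, and regard $\theta,\xi_j,\lambda_j,\tau$ as unknowns. After each $\lambda_j$ is written as a square, \eqref{eq:john} and $\sum_j\lambda_j=1$ form a $(Cwm,Cwq)$-system. Along a $C^1$ path of solutions, the first two equations give $\langle\nabla_\theta f_j,\dot\theta\rangle=\dot\tau$. The last one then gives
\begin{equation}\label{eq:path}
\lambda_0\langle\zeta,\dot\theta\rangle=(1-\lambda_0)\dot\tau .
\end{equation}

The systems with $\lambda_0=0$ do not involve $\zeta$. By \eqref{eq:path}, $\tau$ is constant on each of their finitely many components. Fix $\tau\in(\kappa,2\kappa)$ different from all these constants. Every solution with this $\tau$ then has $\lambda_0>0$, and \eqref{eq:path} shows that $\langle\zeta,\theta\rangle$ is constant on each component of the solution set for this $\tau$.

For almost every $\zeta$, the minimum of $\langle\zeta,\cdot\rangle$ over a given compact set is attained at a single point, because its support function is differentiable almost everywhere. Apply this to all unions $\mathcal K_e\cup\mathcal K_{e'}$. We obtain one $\zeta$ for which the minima over the different sets $\mathcal K_e$ are distinct. By Step 2, each minimum is the value of $\langle\zeta,\theta\rangle$ on a component of one of the systems. There are at most $(2N+2)^{w+1}$ systems, and each has at most $2^{C(wm+w^2q^2)}$ components by \eqref{eq:kho}.
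\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\begin{proof}[Proof of (i)]
Let $K$ be a positive integer and $N=(W-1)K$. From $z_1,z_2$, step gates produce independent uniform indices $i\in[W-1]$ and $j\in[K]$, together with their indicator vectors. Select $x_0=\theta_i$ and compute
\[
b_l=\one[x_{l-1}\ge1/2],\qquad x_l=2x_{l-1}-b_l\qquad(l=1,\dots,K).
\]
Output $\big(i,\,j,\,\one[z_3<\tfrac12+\theta_W(2b_j-1)]\big)$. This takes $\calO(W+K)$ nodes, so $K$ can be a constant fraction of $S$.

For $\omega\in\{0,1\}^{(W-1)\times K}$, take $\theta_i=\sum_j\omega_{ij}2^{-j}$ and $\theta_W=\alpha=\min\{1/4,\sqrt{N/(32n)}\}$. The atom $(i,j,1)$ has mass $(\frac12\pm\alpha)/N$ according to $\omega_{ij}$. Given $\widehat P$, guess $\omega_{ij}$ by comparing its estimate of that mass with $1/(2N)$. Each wrong guess contributes at least $\alpha/N$ to $2\TV(\widehat P,P_\theta)$.

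If two arrays differ in one bit, the Kullback--Leibler divergence between the laws of the $n$ samples is at most $16n\alpha^2/N\le1/2$. By Pinsker's inequality, each guess is wrong with probability at least $1/4$ when $\omega$ is uniform. Hence $\mathcal R_n(G)\ge\alpha/8$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $j=\lfloor\theta_1z\rfloor+1$ and output $\big(j,\ \lfloor2^j\theta_2\rfloor-2\lfloor2^{j-1}\theta_2\rfloor\big)$, where $2^j=\exp(j\log2)$. For $\theta_1=K$ and $\theta_2=\sum_{j\le K}\omega_j2^{-j}$, the output is uniform on $\{(j,\omega_j):j\in[K]\}$.

Let $\omega$ be uniform on $\{0,1\}^K$. Given the samples, at least $K-n$ bits are unobserved and still uniform. For such an index $j$, let $a$ and $b$ be the masses that $\widehat P$ gives to $(j,0)$ and $(j,1)$. The expected contribution of these two atoms to $2\TV$ is
\[
\tfrac12\big(|a-1/K|+b+a+|b-1/K|\big)\ge1/K .
\]
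Thus $\mathcal R_n(G)\ge(K-n)/(2K)$ for every $K$, and we let $K\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Generative networks built from the usual activations, attention, and normalization are learnable in total variation from polynomially many samples, with no assumption on their weights or on the existence of a density. For the fully connected networks of Corollary~\ref{cor:net}, the dependence on network size matches the Karpinski--Macintyre bound for classification. The proof replaces fiber integrals by finite sums and compares these sums one pair of terms at a time. We leave open the optimal polynomial when transcendental gates are present, and whether the factor $\log n$ can be removed.

\end{document}
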